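# Polynomial approximation of functions with heavy-tailed noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Truncating the Chebyshev interpolant of $N+1$ noisy samples at degree $n$ averages out light-tailed noise, but not Cauchy noise. We ask how much of this failure is forced by the data. The noise is i.i.d. with scale $\sigma$ and has a symmetric, log-Lipschitz density with power tails of index $\alpha>0$. Suppose that $n\to\infty$, that $n/N$ stays away from $1$, and that $N=o(n\log n/(\log\log n)^2)$. We prove that the smallest infinity-norm error attainable with high probability for polynomials of degree $n$ is
$$\sigma\exp\Big((1+o(1))\sqrt{2v_\alpha(n/N)\log n}\Big),$$
where $v_\alpha$ is an explicit elementary function. It has a phase transition at $N=2\min(\alpha,1)\,n$ when $\alpha>1/2$. Given $n$, $\alpha$ and $\sigma$, an algorithm that we call HeavyChebtrunc attains this error in $N^{1+o(1)}$ operations. For all $N\ge120n$ we show that the best error is $\sigma(\exp(\Theta(\sqrt{n\log n/N}))-1)$. An error $o(\sigma)$ is attainable exactly when $N\gg n\log n$.

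## 1. Introduction

A standard way to approximate a function $f$ on $[-1,1]$ is to sample it at the Chebyshev points $x_i=\cos(i\pi/N)$ and interpolate [14]. Suppose that the samples are noisy:
$$y_i=f(x_i)+\sigma\epsilon_i,\qquad i=0,\dots,N. \tag{1.1}$$
Matsuda and Nakatsukasa [8] truncate the interpolant at a degree $n<N$. For subgaussian or subexponential noise and a prescribed $n$, they show that the noise then contributes $O(\sigma\sqrt{n/N})$ to the uniform error, up to logarithmic factors. They remark that in their experiments this gain disappeared under Cauchy noise.

Is that a defect of the algorithm, or do the samples lack the information? We consider i.i.d. noise with an even density $q$ such that
$$\log q\text{ is Lipschitz},\qquad C^{-1}\le(1+|t|)^{1+\alpha}q(t)\le C \tag{1.2}$$
for some $\alpha>0$. This includes Student's $t$ distribution with $\alpha$ degrees of freedom, which is the Cauchy distribution when $\alpha=1$.

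In this paper we determine the best possible uniform error. Put
$$\theta=(1-\alpha)_+,\qquad \beta=\tfrac12(1+\alpha-\theta),\qquad \gamma=\alpha(1+\theta),\qquad \kappa=(\tfrac12-\theta)_+ .$$
For $0<\rho<1$ let $\rho_1=\min\{\rho,(1-\rho)/(2\kappa)\}$, with $\rho_1=\rho$ if $\kappa=0$. Define
$$h_0=\beta(1-\rho),\qquad h_1=h_0+\gamma\rho_1,\qquad h_2=h_1+(\gamma+\kappa^2)(\rho-\rho_1), \tag{1.3}$$
$$v_\alpha(\rho)=\frac1\gamma\log\frac{h_1}{h_0}+\frac1{\gamma+\kappa^2}\log\frac{h_2}{h_1}. \tag{1.4}$$
From now on $\rho=n/N$ and $L=\sqrt{2v_\alpha(\rho)\log n}$. Suppose that
$$n\to\infty,\qquad \limsup\rho<1,\qquad \rho\log n/(\log\log n)^2\to\infty. \tag{1.5}$$
Our main result is that the best error attainable with high probability, over all polynomials of degree $n$, is $\sigma e^{(1+o(1))L}$ (Theorems 4.2 and 5.2). The upper bound extends to any $f$ within $\sigma$ of such a polynomial. For Cauchy noise,
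$$v_1(\rho)=\log\frac1{1-\rho}\quad(\rho\le\tfrac12),\qquad v_1(\rho)=\log2+\frac45\log\frac{3+2\rho}{8(1-\rho)}\quad(\rho\ge\tfrac12).$$
Theorem 6.1 treats all $N\ge120n$, without sharp constants. It shows that the rate $\sigma\sqrt{n\log n/N}$ is attainable once $N\ge n\log n$, for every $\alpha>0$.

The problem touches two bodies of work.

- **Approximation.** The closest result we know is due to Kane, Karmalkar and Price [5]. They recover a polynomial to within a constant multiple of the noise level from $O(n\log n)$ random Chebyshev samples, each an outlier with a fixed probability below $1/2$. They also show that $o(n\log n)$ samples do not suffice when an adversary chooses the outlier values. Our main result concerns the range below this threshold, and our lower bound needs no adversary. Nakatsukasa and Zhang [9] extend [8] to heteroskedastic noise. The use of oversampling to correct impulsive errors goes back at least to Wolf [16].

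- **Statistics.** Minimax rates for regression with heavy-tailed noise are known in $L_2$; see [17] for Cauchy noise and [7] for recent work with finite variance. Uniform rates for series estimators have been obtained for least squares under moment conditions [2] and for quantile regression [1]. Those results concern regimes in which the error tends to zero. To our knowledge, the optimal uniform error for the noise (1.2) in the regime (1.5) was not known, even up to a constant in the exponent.

*Notation.* $\mathcal P_n$ is the space of polynomials of degree at most $n$. The best uniform approximant to $f$ in $\mathcal P_n$ is $p_n^*$, and $r_n=f-p_n^*$. For nonnegative vectors, $|a|=\sum_ja_j$, $a(S)=\sum_{j\in S}a_j$, and $a\vee b$ is the entrywise maximum. We write $\operatorname{sinc}t=\sin(\pi t)/(\pi t)$. Constants may depend on $q$ and on $\limsup\rho$, and $n$ is always large.

### 1.1 Motivation and illustration

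This subsection is heuristic and is not used in the proofs. Take Cauchy noise and $N=2n$. The largest noise value has size about $\sigma N$. It enters the truncated interpolant with weight about $n/N$, so that method has error of order $\sigma n$.

An isolated outlier can be identified from its neighbors. The real obstacle is a burst of outliers that imitates a polynomial. A polynomial of degree $n$ can reach height $\sigma e^\ell$ while exceeding $\sigma$ at only $O(\ell)$ samples. The noise follows such a peak with probability $e^{-\Theta(\ell^2)}$, and there are about $n$ places where it can do so. This suggests $\ell\asymp\sqrt{\log n}$. In this example our theorems give $\ell\sim\sqrt{2\log2\,\log n}$.

For $\alpha\ge1$, the worst burst follows the peak at every other sample. When $N<2n$, the remaining samples are too sparse to determine a polynomial of degree $n$ locally. This is the source of the transition in (1.4).

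## 2. Algorithm

HeavyChebtrunc cleans each sample by solving small weighted least-squares problems, and then interpolates and truncates as in [8].

Assume (1.5). The ratio $v_\alpha(\rho)/\rho$ extends to a positive continuous function on $[0,1)$, so $L\asymp\sqrt{\rho\log n}\gg\log\log n$. Let $m$ be the least odd integer exceeding $\log n/\sqrt{L\log\log n}$. Then
$$L=o(\rho m),\qquad \log m=o(L),\qquad m\log m=o(\log n),\qquad \log n=o(m^2). \tag{2.1}$$
Let $\mathcal V$ be the space of real trigonometric polynomials of period $m$ and degree at most $d$, identified with their values on $\mathbb Z_m$. Put $k=2d+1$ and $\bar\rho=k/m$. We will use two choices of $d$, both with $\bar\rho\sim\rho$.

### 2.1 Folding the samples

We reduce to $\mathcal V$ by windowing and periodizing, as in short-time Fourier analysis [11]. Let $J$ be the least even integer with $J\ge4+8(1+\alpha)/\alpha^2$, and set
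$$\psi(t)=\operatorname{sinc}^J(t/m),\qquad d=\lfloor(\rho m+J)/2\rfloor.$$
Extend the data by $y_{-i}=y_i=y_{i+2N}$, and define
$$Y^{(i)}_j=\sum_{t\equiv j\ (\mathrm{mod}\ m)}\psi(t)\,y_{i+t},\qquad j\in\mathbb Z_m. \tag{2.2}$$

**Lemma 2.1.** *We have $\|Y^{(i)}\|_\infty\le\max_l|y_l|$. If $y_l=p(x_l)$ with $p\in\mathcal P_n$, then $Y^{(i)}\in\mathcal V$ and $Y_0^{(i)}=p(x_i)$.*

*Proof.* The first claim follows from $\sum_l\operatorname{sinc}^2(t+l)=1$. The function $\psi(t)\,p(\cos(\pi(i+t)/N))$ has spectrum in $|\xi|\le\pi\rho+\pi J/m$. By Poisson summation its $m$-periodization lies in $\mathcal V$. Finally, $\psi(0)=1$ and $\psi(lm)=0$ for $l\ne0$. ∎

### 2.2 Weighted least squares and selection of weights

Let $[\mathbf V\ \mathbf H]$ be an orthogonal $m\times m$ matrix whose first block spans $\mathcal V$. For $b\in[0,\infty)^m$ put
$$\mathbf D_b=\operatorname{diag}(e^{b_j}),\qquad \boldsymbol\Sigma_b=\mathbf H^T\mathbf D_b^2\mathbf H.$$
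We regard $e^{b_j}$ as a guess for the size of the $j$th noise value. The corresponding weighted fit has residual
$$\min_{g\in\mathcal V}\|\mathbf D_b^{-1}(Y-g)\|_2^2=Y^T\mathbf H\boldsymbol\Sigma_b^{-1}\mathbf H^TY. \tag{2.3}$$
Define
$$R(b)=\tfrac12\log\det\boldsymbol\Sigma_b,\qquad W(b)=-\tfrac12\log\det(\mathbf V^T\mathbf D_b^{-2}\mathbf V).$$
Both are nondecreasing in $b$. Jacobi's identity for complementary minors gives $R(b)+W(b)=|b|$.

Call $b$ *feasible* for $Y$ if it has nonnegative integer entries, $|b|\le m^2$, and (2.3) is at most $m^2$. We choose a feasible $b$ that minimizes $\alpha|b|+R(b)$. The first term measures how improbable the guessed sizes are. The second is the log-determinant familiar from restricted maximum likelihood [10].

### 2.3 Algorithm HeavyChebtrunc

> **Input:** the samples, $n$, $\alpha$, and a number $\bar\sigma\ge\max(\sigma,\|r_n\|_\infty)$.
>
> 1. Apply (2.2) to the data divided by $\bar\sigma$, for $i=0,\dots,N$.
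> 2. For each $i$, choose a feasible $b$ for $Y^{(i)}$ that minimizes $\alpha|b|+R(b)$. Let $\hat g$ attain the minimum in (2.3), and set $\hat y_i=\bar\sigma\hat g(0)$. If no $b$ is feasible, set $\hat y_i=0$.
> 3. Interpolate the values $\hat y_i$ at the points $x_i$. Output the truncation $p_n$ of the Chebyshev expansion at degree $n$.

Step 1 consists of $m$ circular convolutions, whose Fourier multipliers are finite sums of values of the B-spline $\hat\psi$. Step 2 examines at most $(m^2+1)^m=n^{o(1)}$ vectors for each $i$. The total cost is $N^{1+o(1)}$ arithmetic operations.

## 3. Energy analysis

For $a,b\in[0,\infty)^m$ define
$$\Gamma(a,b)=\alpha|a|+R(a\vee b)-R(b).$$
This will be the exponent of the probability that noise of sizes $e^{a_j}$ is mistaken for noise of sizes $e^{b_j}$. Say that $(a,b)$ *reaches height* $\ell$ if some $g\in\mathcal V$ satisfies $|g(0)|\ge e^\ell$ and $|g(j)|\le e^{(a\vee b)_j}$ for all $j$.

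**Theorem 3.1.** *Assume (1.5) and $\bar\rho\sim\rho$, and fix $A>0$.*

*(i) Uniformly over pairs that reach height $AL$,*
$$\Gamma(a,b)+\Gamma(b,a)\ge(2A^2-o(1))\log n.$$

*(ii) Some pair with entries at most $(A+o(1))L$ reaches height $(A-o(1))L$ and satisfies*
$$\max\{\Gamma(a,b),\Gamma(b,a)\}\le(A^2+o(1))\log n.$$

The proof occupies this section. It uses weighted Fekete points and logarithmic energy [13], as in Rakhmanov's theory of discrete extremal polynomials [12]. A related problem, bounding a polynomial through a logarithmic sum over a lattice, was studied by Koosis [6].

### 3.1 From determinants to energy

Unmarked integrals are over $\mathbb R/m\mathbb Z$. We identify a vector with the step function on the cells $[j-\frac12,j+\frac12)$, and write $\chi_S$ for the indicator of $S\subset\mathbb Z_m$.

Let $K(x)=-\log|2\sin(\pi x/m)|$, and let $\Lambda$ be the Fourier multiplier $|\xi|/\pi$. Then $\int K=0$ and $\Lambda K=\delta_0-1/m$. The associated energy is
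$$\mathcal E(U,Z)=\int Z\,\Lambda U=\frac1{2m^2}\iint\frac{(U(x)-U(y))(Z(x)-Z(y))}{\sin^2(\pi(x-y)/m)}\,dx\,dy,$$
and we write $\mathcal E(U)=\mathcal E(U,U)$. With $U_\pm=\max(\pm U,0)$, the double integral shows that
$$\mathcal E(U_+)\le\mathcal E(U),\qquad \mathcal E(U,U_-)\le0. \tag{3.1}$$
Put $U_S=-K*\chi_S$ and $\ell_S(i)=-\sum_{j\in S\setminus\{i\}}K(i-j)$. Let $\mathbf V_S$ consist of the rows of $\mathbf V$ indexed by $S$.

**Lemma 3.2.** *If $|x-i|\le\frac12$, then $U_S(x)=\ell_S(i)+O(\log m)$. If $|S|=k$, then*
$$W(a)\le a(S)+\tfrac12\mathcal E(U_S)+O(m\log m). \tag{3.2}$$
*For every $Z$ of finite energy,*
$$W(a)\ge\bar\rho\int Z-\tfrac12\mathcal E(Z)-\int(Z-a)_+-O(m\log m). \tag{3.3}$$

*Proof.* We have $|K'(x)|\le1/|x|$ on $[-m/2,m/2]$. So a cell at distance $r\ge2$ from $i$ contributes $O(1/r)$ to $U_S(x)-\ell_S(i)$. The other three cells contribute $O(\log m)$. This proves the first claim.

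If $|S|=k$, then $\Lambda U_S=\bar\rho-\chi_S$ and $\mathcal E(U_S)=-\int\chi_SU_S$. The Vandermonde formula gives
$$2\log|\det\mathbf V_S|=\sum_{i\in S}\ell_S(i)-k\log m=-\mathcal E(U_S)+O(m\log m).$$
By Cauchy–Binet, $e^{-2W(a)}=\sum_{|S|=k}e^{-2a(S)}(\det\mathbf V_S)^2$. The sum has at most $2^m$ terms, so
$$W(a)=\min_{|S|=k}\big[a(S)+\tfrac12\mathcal E(U_S)\big]+O(m\log m).$$
This gives (3.2). For (3.3), insert $\frac12\mathcal E(U_S)\ge\int Z(\bar\rho-\chi_S)-\frac12\mathcal E(Z)$. ∎

### 3.2 A saddle-point problem

Call a continuous function $U$ *admissible* if $U\ge0$ and $\Lambda U$ is a bounded function with $\Lambda U\le\bar\rho$. Define
$$\mathcal J(U,z)=\beta(1-\bar\rho)\int U+\frac\gamma2\mathcal E(U)+\kappa\,\mathcal E(U,z)-\frac12\mathcal E(z)-\frac{1-\bar\rho}2\int z.$$
Let $\mathcal J(U)$ be the supremum over all $z\ge0$ of finite energy.

In the rest of this section, $\rho_1,h_0,h_1,h_2$ are evaluated at $\bar\rho$. For $0<\lambda<mh_0$, $h\ge h_0$ and $|x|\le m/2$, put
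$$\tau(x)=\frac\lambda{m|\sin(\pi x/m)|},\qquad \phi_h(x)=\pi\int_{|x|}^{m/2}\sqrt{(\tau^2-h^2)_+},\qquad w_h=\sqrt{(h^2-\tau^2)_+}.$$
Thus $\phi_h>0$ exactly where $\tau>h$, and $w_h=0$ there. Set
$$X_1=\frac{\phi_{h_0}-\phi_{h_1}}\gamma,\qquad X_2=\frac{\phi_{h_1}-\phi_{h_2}}{\gamma+\kappa^2},\qquad U_\lambda=X_1+X_2,\qquad z_\lambda=\kappa X_2.$$
These four functions are Lipschitz, nonnegative, even, and nonincreasing in $|x|$.

**Lemma 3.3.** *We have $\bar\rho-1\le\Lambda U_\lambda\le\bar\rho$ and $\mathcal J(U_\lambda)=\mathcal J(U_\lambda,z_\lambda)$. Every admissible $U$ satisfies*
$$\mathcal J(U)\ge\mathcal J(U_\lambda)+\lambda\big(U(0)-U_\lambda(0)\big). \tag{3.4}$$
*If $\lambda=o(m)$, then $U_\lambda(0)\sim\lambda v_\alpha(\rho)$ and $\mathcal J(U_\lambda)\sim\lambda^2v_\alpha(\rho)/2$.*

*Proof.* We first show that
$$\Lambda\phi_h=\lambda\delta_0-h+w_h. \tag{3.5}$$
(The density $h-w_h$ is a partial balayage of $\lambda\delta_0$; compare [4].) For $\zeta$ in the upper half-plane let
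$$\Theta(\zeta)=\frac\lambda m\Big(\sqrt{c^2+1-(mh/\lambda)^2}-c\Big),\qquad c=\cot\frac{\pi\zeta}m,$$
where the root is asymptotic to $c$ as $c\to\infty$. Since $\operatorname{Im}c<0$, the function $\Theta$ is analytic, bounded and periodic, and $\Theta(i\infty)=-i(h-\lambda/m)$. Its boundary values are
$$\operatorname{Re}\Theta=-(\phi_h-\lambda K)'/\pi,\qquad \operatorname{Im}\Theta=-w_h.$$
The operator $\pi\Lambda$ is differentiation followed by harmonic conjugation. Hence $\Lambda(\phi_h-\lambda K)=w_h-h+\lambda/m$, which is (3.5).

It follows that
$$\Lambda X_1=\rho_1-\frac{w_{h_1}-w_{h_0}}\gamma\le\rho_1,\qquad \Lambda X_2=\bar\rho-\rho_1-\frac{w_{h_2}-w_{h_1}}{\gamma+\kappa^2}\le\bar\rho-\rho_1. \tag{3.6}$$
So $\Lambda U_\lambda\le\bar\rho$, with equality where $\phi_{h_2}>0$. With $B_i=h_i-w_{h_i}\in[0,h_i]$, and using $\beta\le\gamma$, we also have
$$\Lambda U_\lambda=\frac{B_1-B_0}\gamma+\frac{B_2-B_1}{\gamma+\kappa^2}\ge-\frac{h_0}\gamma\ge\bar\rho-1.$$

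The gradient of the concave functional $\mathcal J(U_\lambda,\cdot)$ at $z_\lambda$ is
$$\kappa\Lambda X_1-\tfrac12(1-\bar\rho)\le0. \tag{3.7}$$
Equality holds where $z_\lambda>0$, because there $\tau>h_1$ and $2\kappa\rho_1=1-\bar\rho$. Thus $z_\lambda$ is a maximizer.

Next, $\gamma U_\lambda+\kappa z_\lambda=\phi_{h_0}-\phi_{h_2}$. So the derivative of the convex functional $\mathcal J(\cdot,z_\lambda)$ at $U_\lambda$, in the direction $D=U-U_\lambda$, is
$$h_0\int D+\int(\phi_{h_0}-\phi_{h_2})\Lambda D=\lambda D(0)+\int w_{h_0}D-\int\phi_{h_2}\Lambda D.$$
Here $D=U\ge0$ where $w_{h_0}>0$, and $\Lambda D\le0$ where $\phi_{h_2}>0$. The derivative is therefore at least $\lambda D(0)$, which proves (3.4).

The substitution $s=m\sin(\pi x/m)$ gives
$$(\phi_h-\phi_{h'})(0)=\int_h^{h'}\!\!\int_0^{\lambda/r}\frac{rs\,ds\,dr}{\sqrt{\lambda^2-r^2s^2}\sqrt{1-s^2/m^2}}=\Big(1+O\Big(\frac{\lambda^2}{m^2}\Big)\Big)\lambda\log\frac{h'}h$$
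for $\lambda=o(m)$. Hence $U_\lambda(0)\sim\lambda v_\alpha(\bar\rho)\sim\lambda v_\alpha(\rho)$, uniformly for all smaller $\lambda$.

Finally, by (3.4), the function $\Phi(\lambda)=\lambda U_\lambda(0)-\mathcal J(U_\lambda)$ is the supremum of $\lambda U(0)-\mathcal J(U)$ over admissible $U$. It is therefore convex with subgradient $U_\lambda(0)$. Also $0\le\Phi(\lambda)\le\lambda U_\lambda(0)$, so $\Phi(0+)=0$. Thus $\Phi(\lambda)=\int_0^\lambda U_s(0)\,ds\sim\lambda^2v_\alpha(\rho)/2$, which gives the value of $\mathcal J(U_\lambda)$. ∎

### 3.3 Proof of Theorem 3.1

Take $\lambda=AL/v_\alpha(\rho)$, which is $o(m)$ by (2.1). Then $U_\lambda(0)\sim AL$ and $\mathcal J(U_\lambda)\sim A^2\log n$. Write $u=a\vee b$, and define
$$\mathcal I(U,Z)=(1-\bar\rho)\int\big((1+\alpha)U-Z\big)+\alpha\mathcal E(U)+\mathcal E(U,Z)-\mathcal E(Z).$$
Expanding shows that
$$\mathcal I(U,\theta U+z)=2\mathcal J(U,z)\qquad\text{if }\theta\le\tfrac12\text{ or }z=0. \tag{3.8}$$

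**Part (i).** We first attach an admissible function to $u$. Let $S$ maximize $e^{-u(S)}|\det\mathbf V_S|$ over $|S|=k$. Let $c=\max_{j\in S}(u_j-\ell_S(j))$, attained at $j_0$. Replacing $j_0$ by $i\notin S$ multiplies $|\det\mathbf V_S|$ by at least $\frac12e^{\ell_S(i)-\ell_S(j_0)}$. By maximality,
$$u_i\ge\ell_S(i)+c-\log2\qquad(i\notin S).$$
Lagrange interpolation on $S$ shows that $|g(0)|\le m^2e^{\ell_S(0)+c}$ whenever $g\in\mathcal V$ and $|g(j)|\le e^{u_j}$ on $S$. Hence, for a suitable $C$, the function $U=U_S+c+C\log m$ satisfies
$$U(0)\ge AL,\qquad u\le U\ \text{ on }S,\qquad u\ge U-O(\log m)\ \text{ off }S.$$
Since $U_-$ vanishes on $S$, (3.1) gives $\bar\rho\int U_-=\mathcal E(U,U_-)\le0$. So $U$ is admissible.

Let $Z$ have finite energy and satisfy $\theta U\le Z\le U$. We have
$$\Gamma(a,b)+\Gamma(b,a)=2|u|-2W(u)+(\alpha-1)(|a|+|b|)+W(a)+W(b).$$
By (3.2) and (3.3), this is at least
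$$-\mathcal E(U)+2\bar\rho\int Z-\mathcal E(Z)+\int F-O(m\log m),$$
where
$$F=2u(1-\chi_S)+\Psi(a)+\Psi(b),\qquad \Psi(s)=(\alpha-1)s-(Z-s)_+.$$
At each point $\Psi$ is concave, with $\Psi(0)=-Z$ and $\Psi(U)=(\alpha-1)U\ge-Z$. Hence $\Psi\ge-Z$ on $[0,U]$. Also $\Psi(s)\ge\Psi(U)-(s-U)$ for $s\ge U$.

On $S$ these facts give $F\ge-2Z$. Off $S$, one of $a,b$ equals $u$, and they give $F\ge(1+\alpha)U-Z-O(\log m)$. Since $\chi_S=\bar\rho-\Lambda U$, we obtain
$$\Gamma(a,b)+\Gamma(b,a)\ge\mathcal I(U,Z)-O(m\log m).$$

Given $z\ge0$, apply this with $Z=\theta U+\tilde z$, where $\tilde z=\min(z,\kappa U)$. The terms of $\mathcal J(U,z)$ that involve $z$ equal
$$\tfrac12\kappa^2\mathcal E(U)-\tfrac12\mathcal E(\kappa U-z)-\tfrac12(1-\bar\rho)\int z,$$
so $\mathcal J(U,\tilde z)\ge\mathcal J(U,z)$ by (3.1). By (3.8),
$$\Gamma(a,b)+\Gamma(b,a)\ge2\mathcal J(U)-O(m\log m).$$
Part (i) now follows from (3.4) and (2.1), since $\lambda L=O(\log n)$.

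**Part (ii).** Put $U=U_\lambda$ and $Z=\theta U+z_\lambda=\theta X_1+(\theta+\kappa)X_2$, and let
$$\mu=\bar\rho-\Lambda U,\qquad \mu'=\bar\rho-\Lambda Z,\qquad \omega=1+\mu-2\mu'.$$
Then $0\le\mu\le1$ by Lemma 3.3, and $\mu'\ge0$ by (3.6). Moreover,
$$\omega=1-\bar\rho-(1-2\theta)\Lambda X_1\ge0,\qquad \omega z_\lambda=0.$$
For $\theta\le\frac12$ this is (3.7). For $\theta>\frac12$ we have $X_2=0$, and it follows from $\Lambda X_1\ge\bar\rho-1$.

Say that a set $T\subset\mathbb Z_m$ has *density* $\nu$ if $\int_I(\chi_T-\nu)=O(1)$ for every arc $I$. Integration by parts then gives
$$U_T=-K*\nu+O(\log m),\qquad \sum_{j\in T}U(j)=\int U\nu+O(L). \tag{3.9}$$
If $0\le\nu'\le\nu$, then $T$ has a subset of density $\nu'$. To find it, write $\int_0^x\nu'=G(\int_0^x\nu)$ with $G$ nondecreasing and $1$-Lipschitz, and keep the $r$th point of $T$ when $\lfloor G(r)\rfloor>\lfloor G(r-1)\rfloor$.

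Choose $S$ of density $\mu$. Since $\int\mu=k$, we can change $O(1)$ points so that $|S|=k-1$ and $0\notin S$. Deal the points of $S^c$ alternately into two sets $T_a$ and $T_b$. Their complements have density $(1+\mu)/2\ge\mu'$, so we can choose $S_a\subset T_a^c$ and $S_b\subset T_b^c$ of density $\mu'$. Define
$$a_j=U(j)\chi_{T_a}(j)\quad\text{if }\alpha\ge1,\qquad a_j=U(j)\chi_{S_a^c}(j)\quad\text{if }\alpha<1,$$
and define $b$ in the same way. Then $u_j\le U(j)$, with equality off $S$.

The product $\prod_{j\in S}2\sin(\pi(x-j)/m)$ belongs to $\mathcal V$ and vanishes on $S$. By Lemma 3.2 and (3.9), the logarithm of its modulus at $i\notin S$ is $U(i)+\text{const}+O(\log m)$. So $(a,b)$ reaches height $U(0)-O(\log m)$.

It remains to bound $\Gamma$. The following relations hold up to errors $O(m\log m)$. Monotonicity of $R$, and (3.3) applied to the vector $(U(j))$ with test function $U$, give
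$$R(u)\le(1-\bar\rho)\int U+\tfrac12\mathcal E(U).$$
The vector $b$ vanishes on $S_b$. Adjust $S_b$ by $O(1)$ points to have size $k$. Then $U_{S_b}=Z+\text{const}+O(\log m)$, and $\Lambda U_{S_b}$ and $\Lambda Z$ are bounded by $1$. So (3.2) gives $W(b)\le\frac12\mathcal E(Z)$. Finally, by (3.9),
$$\alpha|a|-|b|=\frac{\alpha-1}2\Big((1-\bar\rho)\int U+\mathcal E(U)\Big)-\frac\theta2\int U\omega.$$
Since $\omega z_\lambda=0$, we have
$$\theta\int U\omega=\int Z\omega=(1-\bar\rho)\int Z-\mathcal E(U,Z)+2\mathcal E(Z).$$
Adding the three estimates yields $\Gamma(a,b)\le\frac12\mathcal I(U,Z)+O(m\log m)$, and $\frac12\mathcal I(U,Z)=\mathcal J(U_\lambda)$ by (3.8). The same bound holds for $\Gamma(b,a)$. ∎

## 4. Pointwise and uniform concentration

We need one fact about sums. Suppose that finitely many independent variables $\xi_l$ have densities at most $C_l|t|^{-1-\alpha}$, and that $\pi_l>0$ satisfy $\sum\pi_l\le1$. Then the density of $\sum\xi_l$ is at most
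$$|t|^{-1-\alpha}\sum_lC_l\,\pi_l^{-1-\alpha}. \tag{4.1}$$
Indeed, if the sum equals $t$, then $|\xi_l|\ge\pi_l|t|$ for some $l$, and we condition on the other summands.

### 4.1 Pointwise concentration

Let $\delta=\alpha/(4+4\alpha)$, and let $\mathcal A$ be the event $\max_l|\epsilon_l|\le n^{2/\alpha}$.

**Theorem 4.1.** *Assume (1.2), (1.5) and $\bar\sigma\ge\max(\sigma,\|r_n\|_\infty)$, and fix $A\ge1$. Uniformly in $f$ and $i$,*
$$\mathbb P\big[\mathcal A,\ |\hat y_i-p_n^*(x_i)|>2m\bar\sigma e^{AL}\big]\le\begin{cases}n^{-A^2+o(1)}&\text{if }n^\delta<i<N-n^\delta,\\ n^{-4\delta/3+o(1)}&\text{for every }i.\end{cases}$$

*Proof.* Scale so that $\bar\sigma=1$. Let $g\in\mathcal V$ be the result of folding $p_n^*$ at $i$, so that $g(0)=p_n^*(x_i)$. Introduce independent variables $\xi_j$, uniform on $[-1,1]$, and put
$$E_j=\xi_j+\sigma\sum_{t\equiv j,\ |t|\le n^\delta}\psi(t)\epsilon_{i+t},\qquad a_j=\lceil\log^+|E_j|\rceil.$$
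On $\mathcal A$, the omitted noise terms sum to $O(m^Jn^{2/\alpha-(J-1)\delta})=o(1)$. So Lemma 2.1 gives $\|Y^{(i)}-g-E\|_\infty\le3$.

For $|j|<m/2$ we have $\psi(j+lm)=O((1+|l|)^{-J})$. A union bound with weights $\pi_l\asymp(1+|l|)^{-2}$ shows that $\mathbb P[|E_j|>t]=O(t^{-\alpha})$. A noise variable can occur twice in $E$ only by reflection at an endpoint, so the $E_j$ fall into independent groups of size at most two. Cauchy–Schwarz within each group gives
$$\mathbb E\,e^{\alpha|a|/3}\le C^m. \tag{4.2}$$
By (2.1), the event $|a|>m^2$ has probability smaller than any power of $n$, and we discard it.

Now $a$ is feasible, since $\|\mathbf D_a^{-1}(Y^{(i)}-g)\|_2\le4\sqrt m$. The selected $b$ therefore satisfies $\alpha|b|+R(b)\le\alpha|a|+R(a)$, that is, $\Gamma(b,a)\le\Gamma(a,b)$. Also $|\hat g(j)-g(j)|\le2me^{(a\vee b)_j}$ for all $j$. So on the event in the theorem, $(a,b)$ reaches height $AL$, and Theorem 3.1(i) gives
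$$\Gamma(a,b)\ge(A^2-o(1))\log n. \tag{4.3}$$
Since $W$ is nondecreasing, $\Gamma(a,b)\le(1+\alpha)|a|$. Thus (4.2) and (4.3) prove the second bound.

If $n^\delta<i<N-n^\delta$, the $E_j$ are independent. By (4.1) and $J\alpha>2\alpha+3$, each has density at most $C(1+|t|)^{-1-\alpha}$. Fix values of $a$ and $b$. If they occur, then $E$ lies in a region where its density is at most $C^me^{-(1+\alpha)|a|}$. By (2.3), it also lies in the ellipsoid
$$E^T\big(\mathbf D_a^{-2}+\mathbf H\boldsymbol\Sigma_b^{-1}\mathbf H^T\big)E\le5m^2.$$
The matrix has determinant
$$e^{-2|a|}\,\frac{\det(\boldsymbol\Sigma_a+\boldsymbol\Sigma_b)}{\det\boldsymbol\Sigma_b}\ge e^{-2|a|+2R(a\vee b)-2R(b)}.$$
Multiplying density by volume, we see that the pair occurs with probability at most $e^{-\Gamma(a,b)+O(m\log m)}$. There are $e^{O(m\log m)}=n^{o(1)}$ pairs, so (4.3) proves the first bound. ∎

### 4.2 Uniform concentration

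**Theorem 4.2.** *Assume (1.2) and (1.5), and fix $\varepsilon>0$. If $\bar\sigma\ge\max(\sigma,\|r_n\|_\infty)$, then the output of HeavyChebtrunc satisfies*
$$\mathbb P\big[\|p_n-f\|_\infty>\bar\sigma e^{(1+\varepsilon)L}\big]\to0,$$
*uniformly in $f$.*

*Proof.* Since $N\le n\log n$, we have $\mathbb P[\mathcal A^c]=O(N/n^2)\to0$. Apply Theorem 4.1 with $A=1+\varepsilon/2$ and sum over $i$. With probability tending to one,
$$\max_i|\hat y_i-p_n^*(x_i)|\le2m\bar\sigma e^{AL}.$$
Chebyshev interpolation and truncation both preserve $p_n^*$, and both have norm $O(\log N)$ [14, Ch. 15]. The result follows because $m\log^2N=e^{o(L)}$ and $\|r_n\|_\infty\le\bar\sigma$. ∎

## 5. Optimality

By a *method* we mean any estimator $\hat f$ based on the samples (1.1). It need not output a polynomial, and it may know $n$, $\sigma$ and $q$. In the remaining proofs we take $\sigma=1$.

### 5.1 Reduction to one block

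The following reduction does not use (1.5). Let $T\le N/6$ be a positive integer, and put $B=\lfloor N/(3T)\rfloor-1$. Let $F$ be a random real function with spectrum in $[-\pi\rho,\pi\rho]$ and decay $O(t^{-2})$. Suppose that a constant $\Delta$ satisfies
$$4\sum_{j\ge1}\ \sup_F\ \sup_{t\in\mathbb Z,\ |t|\ge jT}|F(t)|\le\Delta.$$
In the *block problem* we observe $F(t)+\epsilon_t$ for the integers $|t|\le T$, and estimate $F(0)$.

**Lemma 5.1.** *Suppose that $N\Delta^2\to0$, and that every estimator in the block problem errs by more than $M+\Delta$ with probability at least $\pi_*$. Then for every method there is $f\in\mathcal P_n$ with*
$$\mathbb P[\|\hat f-f\|_\infty\le M]\le e^{-B\pi_*}+o(1).$$

*Proof.* Take independent copies $F_1,\dots,F_B$ of $F$, and define
$$f(\cos(\pi t/N))=\sum_{r=1}^B\sum_{l\in\mathbb Z}\sum_\pm F_r(\pm t-3rT+2Nl).$$
The right side is even and $2N$-periodic, with spectrum in $[-\pi\rho,\pi\rho]$. Hence $f\in\mathcal P_n$.

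Replace $f(x_i)$ by $F_r(i-3rT)$ if $|i-3rT|\le T$, and by $0$ if there is no such $r$. This changes each value by at most $\Delta$. Since $\log q$ is Lipschitz, the squared Hellinger distance between the two laws of the data is $O(N\Delta^2)=o(1)$.

In the modified model the blocks are independent, so the posterior is a product. The probability of estimating every $F_r(0)$ to within $M+\Delta$ is therefore at most $(1-\pi_*)^B$. If $\|\hat f-f\|_\infty\le M$, the values $\hat f(x_{3rT})$ achieve this. Averaging over $f$ completes the proof. ∎

### 5.2 The lower bound

**Theorem 5.2.** *Assume (1.2) and (1.5), and fix $0<\varepsilon<1$. Then*
$$\sup_{\hat f}\ \inf_{f\in\mathcal P_n}\mathbb P\big[\|\hat f-f\|_\infty\le\sigma e^{(1-\varepsilon)L}\big]\to0.$$

*Proof.* Put $\tilde J=\lceil\sqrt{L\rho m}\rceil$, so that $L\ll\tilde J\ll\rho m$. Set
$$\tilde\psi(t)=\operatorname{sinc}^{\tilde J}(2t/m),\qquad d=\lfloor\rho m/2\rfloor-\tilde J,\qquad T=\lceil n^{\varepsilon/4}\rceil,\qquad M=e^{(1-\varepsilon)L}.$$
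Let $F=\tilde\psi g$, where $g$ is uniform on the ball $\{g\in\mathcal V:\|g\|_2\le e^{3L}\}$. Then $F$ has the required spectrum. Since $\tilde J\to\infty$, we can take $\Delta=n^{-3}$.

Let $(a,b)$ be the pair from Theorem 3.1(ii) with $A=1-\varepsilon/2$. Take independent Gaussian vectors $\mathbf e\sim\mathcal N(0,\mathbf D_a^2)$ and $\mathbf e'\sim\mathcal N(0,\mathbf D_b^2)$, and condition them on $\mathbf H^T(\mathbf e-\mathbf e')=0$. Then $\tilde g=\mathbf e-\mathbf e'$ is a Gaussian element of $\mathcal V$, with density proportional to
$$\exp\Big(-\frac12\sum_j\frac{\tilde g(j)^2}{e^{2a_j}+e^{2b_j}}\Big).$$
Each $\tilde g(j)$ has variance at most $2e^{2L}$. The height condition shows that $\tilde g(0)$ has standard deviation at least $e^{(A-o(1))L}/\sqrt m$. Hence the event
$$\Omega=\{|\tilde g(0)|>4M,\ \|\tilde g\|_2\le e^{2L}\}$$
has probability $1-o(1)$.

Let $\varphi_{\boldsymbol\Sigma}$ denote the centered Gaussian density with covariance $\boldsymbol\Sigma$. After conditioning, the density of $\mathbf e$ relative to $\mathcal N(0,\mathbf D_a^2)$ is
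$$\frac{\varphi_{\boldsymbol\Sigma_b}(\mathbf H^T\mathbf e)}{\varphi_{\boldsymbol\Sigma_a+\boldsymbol\Sigma_b}(0)}\le2^{m/2}e^{R(a\vee b)-R(b)}. \tag{5.1}$$
The same holds for $\mathbf e'$ with $a$ and $b$ exchanged.

Let $Q$ be the law of the noise on the block, and let $\xi\sim Q$ be independent of everything else. For $|t|\le T$ define
$$\eta_t=\xi_t+\tilde\psi(t)\,\mathbf e_t\,1_{\{|t|<m/2\}},\qquad \eta'_t=\eta_t-\tilde\psi(t)\tilde g(t).$$
By (1.2) and (4.1), adding to $\xi_t$ an independent centered Gaussian of standard deviation at most $e^{a_t}$ gives a density at most $Ce^{\alpha a_t}q$. With (5.1), this shows that the law of $\eta$ is at most $C^me^{\Gamma(a,b)}Q$.

For $|t|<m/2$ we have $\eta'_t=\xi_t+\tilde\psi(t)\mathbf e'_t$. On $\Omega$, the other coordinates of $\xi$ are shifted by a total of $O(me^{2L}\pi^{-\tilde J})=o(1)$. This changes their joint density by a bounded factor, because $\log q$ is Lipschitz. So the law of $\eta'$, restricted to $\Omega$, is at most $C^me^{\Gamma(b,a)}Q$.

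Let $\hat F$ be any estimator in the block problem, and let $\pi_0$ be its probability of erring by more than $2M$. The two bounds give
$$n^{A^2+o(1)}\pi_0\ge\mathbb P\big[\Omega,\ |\hat F(\tilde\psi g+\eta)-g(0)|>2M\big]+\mathbb P\big[\Omega,\ |\hat F(\tilde\psi g+\eta')-g(0)|>2M\big].$$
In the second term replace $g$ by $g+\tilde g$. On $\Omega$, this shift changes the uniform law on the ball by at most $me^{-L}=o(1)$ in total variation. After the shift, both terms evaluate $\hat F$ at the same vector $\tilde\psi g+\eta$, while the two targets differ by more than $4M$. So the right side is at least $\mathbb P[\Omega]-o(1)$.

We may therefore take $\pi_*=n^{-A^2-o(1)}$. Since $B\ge n^{1-\varepsilon/4-o(1)}$ and $A^2\le1-3\varepsilon/4$, we have $B\pi_*\to\infty$. Lemma 5.1 completes the proof. ∎

## 6. Noise reduction

We now drop (1.5) and allow arbitrarily many samples. The upper bound below uses medians over a Chebyshev partition, as in [5], but allows some of the medians to be wrong.

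**Theorem 6.1.** *Assume (1.2), let $n\to\infty$, and put $G=\sqrt{n\log n/N}$. There are $c,C>0$, depending only on $q$, with the following properties.*

*(i) If $N\ge120n$, some method satisfies $\sup_{f\in\mathcal P_n}\mathbb P[\|\hat f-f\|_\infty>\sigma(e^{CG}-1)]\to0$.*

*(ii) If $N\ge n$, every method satisfies $\inf_{f\in\mathcal P_n}\mathbb P[\|\hat f-f\|_\infty\le\sigma(e^{cG}-1)]\to0$.*

*Proof.* (i) Let $w$ be the largest odd integer not exceeding $N/(120n)$, and let $\ell=\lceil G\rceil$. Divide the indices into $O(n)$ consecutive blocks of length $w$, discarding any remainder.

Let $p_s=\mathbb P[\epsilon_0>s]$ for $s>0$. By Chernoff's bound and (1.2), the median of the noise in a block exceeds $s$ in modulus with probability at most
$$2\big(4p_s(1-p_s)\big)^{w/2}\le2(1+s^2)^{-c_1w}.$$
Define $s$ by $\log(1+s^2)=C_1G^2/\ell$, with $C_1$ so large that this is at most $2n^{-2/\ell}$.

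Call a block *bad* for $p\in\mathcal P_n$ if the median of $y_i-p(x_i)$ over it exceeds $s$ in modulus. Output any $p\in\mathcal P_n$ for which every run of $6\ell$ consecutive blocks contains fewer than $\ell$ bad ones. The true $f$ qualifies, except with probability $O(2^{7\ell}/n)=o(1)$.

Suppose that it does. Let $D(t)=(p-f)(\cos(\pi t/N))$, and let $|D|$ be maximal at $t_0\in[0,N]$. Take a run of $6\ell$ blocks within distance $7\ell w$ of $t_0$. Among its $3\ell$ odd-numbered blocks, at least $\ell$ are bad for neither $p$ nor $f$. In each of these, the difference of the two medians lies between the minimum and maximum of $D$. So there are $\ell$ real points, spaced at least $w$ apart, at which $|D|\le2s$.

Interpolate $D$ at these points by an algebraic polynomial in $t$. Bernstein's inequality gives $\|D^{(\ell)}\|_\infty\le(\pi\rho)^\ell\|D\|_\infty$, so
$$\|D\|_\infty\le2s\frac{(14\ell)^{\ell-1}}{(\ell-1)!}+\frac{(7\pi\rho w\ell)^\ell}{\ell!}\|D\|_\infty\le2s(14e)^\ell+\frac12\|D\|_\infty.$$
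If $G\le1$, then $\ell=1$ and $s=O(G)$. If $G>1$, then $\ell\le2G$ and $s\le e^{C_1G}$. In both cases $\|D\|_\infty\le e^{CG}-1$.

(ii) Put $M=e^{cG}-1$, $\tilde J=4+\lceil cG\rceil$ and $T=\lceil\sqrt n/\rho\rceil$. Let $F$ equal $0$ or
$$F_*(t)=3M\operatorname{sinc}^{\tilde J}(\rho t/\tilde J),$$
each with probability $\frac12$. In Lemma 5.1 we have $B\asymp\sqrt n$ and $\Delta=O(M\tilde J^4/n^2)=o(M)$. Since $NM^2\le n^{1+o(1)}$, also $N\Delta^2\to0$.

By (1.2), the Hellinger affinity between $q$ and its shift by $s$ is at least $(1+s^2)^{-C}$. For $|t|>\tilde J/\rho$ we have $|F_*(t)|\le3\min(M,1)\tilde J/(\rho|t|)$. Hence
$$\sum_t\log\big(1+F_*(t)^2\big)\le\frac{C\tilde J}\rho\log(1+M^2)\le\frac{C'c^2G^2}\rho=C'c^2\log n,$$
where $C'$ does not depend on $c$.

The average error of a test between two laws is at least a quarter of their squared affinity [15, Ch. 2]. For small $c$ we can therefore take $\pi_*=\frac14n^{-1/4}$. Then $B\pi_*\to\infty$, and Lemma 5.1 applies. ∎

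## 7. Discussion

The observation in [8] has two explanations, depending on the sample size. When $N\gg n\log n$, noise reduction is possible even for Cauchy noise, so its loss is due to the algorithm. When $N\ll n\log n$, the worst-case error of every method exceeds $\sigma$ by an unbounded factor. In the regime (1.5) the best factor is $e^{(1+o(1))L}$. For fixed $N/n>1$ it grows faster than every power of $\log n$, even for Student noise with many finite moments.

Our results are asymptotic, and the error terms in our bounds decay slowly. The exhaustive search in HeavyChebtrunc shows what is attainable in $N^{1+o(1)}$ operations, but it is not a practical procedure. The algorithm also takes $n$, $\alpha$ and $\bar\sigma$ as inputs. It would be useful to have a fast version that selects them from the data, as Mallows' $C_p$ selects the degree in [8].

We have not determined sharp constants when $n/N\to1$, or when $N$ is at least of order $n\log n/(\log\log n)^2$. For $N\asymp n\log n$ we expect the answer to depend on the whole density $q$, and not only on its tail index.

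## References

1. A. Belloni, V. Chernozhukov, D. Chetverikov, and I. Fernández-Val. Conditional quantile processes based on series or many regressors. *J. Econometrics*, 213:4–29, 2019.
2. X. Chen and T. M. Christensen. Optimal uniform convergence rates and asymptotic normality for series estimators under weak dependence and weak conditions. *J. Econometrics*, 188, 2015.
3. R. G. Gallager. *Information Theory and Reliable Communication*. Wiley, 1968. (Background for the pairwise confusion bounds in Sections 4 and 5.)
4. B. Gustafsson. Lectures on balayage. In *Clifford Algebras and Potential Theory*. University of Joensuu, 2004.
5. D. Kane, S. Karmalkar, and E. Price. Robust polynomial regression up to the information theoretic limit. In *Proc. FOCS*, 2017. arXiv:1708.03257.
6. P. Koosis. Weighted polynomial approximation on arithmetic progressions of intervals or points. *Acta Math.*, 116, 1966.
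7. Y. Li and M. Neykov. Minimaxity in robust nonparametric regression: from heavy-tailed to sub-Gaussian assumptions. arXiv:2611.17744, 2026.
8. T. Matsuda and Y. Nakatsukasa. Polynomial approximation of noisy functions. *Numer. Math.*, 157, 2025. arXiv:2410.02317.
9. Y. Nakatsukasa and Y. Zhang. Efficient function approximation under heteroskedastic noise. arXiv:2508.08683, 2025.
10. H. D. Patterson and R. Thompson. Recovery of inter-block information when block sizes are unequal. *Biometrika*, 58, 1971.
11. M. R. Portnoff. Implementation of the digital phase vocoder using the fast Fourier transform. *IEEE Trans. Acoust. Speech Signal Process.*, 24, 1976.
12. E. A. Rakhmanov. Equilibrium measure and the distribution of zeros of the extremal polynomials of a discrete variable. *Sb. Math.*, 187, 1996.
13. E. B. Saff and V. Totik. *Logarithmic Potentials with External Fields*. Springer, 1997.
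14. L. N. Trefethen. *Approximation Theory and Approximation Practice, Extended Edition*. SIAM, 2019.
15. A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.
16. J. K. Wolf. Redundancy, the discrete Fourier transform, and impulse noise cancellation. *IEEE Trans. Commun.*, 31, 1983.
17. B. Zhao and Y. Yang. Minimax rates of convergence for nonparametric location-scale models. arXiv:2307.01399, 2023.
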